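# The Minimax Scaling Law of Pre-Training and Fine-Tuning in Deep Compositional Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukuchi, Hataya and Matsui showed that a pre-trained model lowers downstream sample complexity if it can be completed, or *caulked*, by a simple adapter. They asked how such a model can be learned. We give a pre-training algorithm and determine the best possible gain for deep compositional regression, with adapters in arbitrary layers and no identifiability or task diversity assumption. Given $T$ random source tasks with $N$ observations each, and $n\le N$ target observations, the minimax risk is, up to constant factors,
$$n^{-\gamma_a}+(Tn)^{-\gamma_h}+T^{-1}n^{-\gamma_e}+(TN)^{-\gamma_e}.$$
Here $\gamma_a,\gamma_h,\gamma_e$ are the nonparametric exponents of the adapter, the head and the feature extractor. We also determine the effect of covariate shift, the rate at which the shortest adequate adapter shrinks with $T$, and, up to logarithms, the risk attainable by a pre-trained model of a given size.

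## 1 Introduction

Experiments indicate that pre-training data and fine-tuning data interact multiplicatively. Hernandez et al. (2021) describe pre-training as a multiplier on the fine-tuning set. Mikami et al. (2021) fit the downstream error by a multiple of $(c+m^{-\alpha})n^{-\beta}$, where $m$ and $n$ are the source and target sample sizes. More pre-training also reduces the number of parameters that have to be tuned (Aghajanyan et al., 2021). The usual guarantees for representation learning have the additive form $m^{-\alpha}+n^{-\beta}$ and show neither effect.

Fukuchi et al. (2026a) proposed an explanation. They call a target function $(\epsilon,\mathcal G)$-*caulkable* by a head $g_h$ and a feature extractor $g_e$ if it is within $\epsilon$ of the functions $g_h\circ g_a\circ g_e$, $g_a\in\mathcal G$. If the adapter class $\mathcal G$ becomes simpler as $m$ grows, the exponent of $n$ improves. They assume this simplification and leave open how to obtain it from data. Their sequel (Fukuchi et al., 2026b) gives an algorithm, under a condition on the extractor class for which they leave open the construction of an example. We therefore study the following question:

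> How much can the best pre-training algorithm shrink the adapter and the downstream error, given its source data and its size?

**Contributions.** We answer this question for the compositional Hölder model, which is the main example of Fukuchi et al. (2026a). Some layers vary from task to task and form the adapter. The shared layers below the first of them form the extractor, and the other shared layers form the head. Write $m=TN$. When all tasks have the same covariate distribution and $n\le N$, the minimax risk is of order
$$n^{-\gamma_a}+T^{-\gamma_h}n^{-\gamma_h}+T^{-1}n^{-\gamma_e}+m^{-\gamma_e}.\tag{1}$$
The two middle terms are multiplicative, and they treat the head and the extractor differently. Theorem 2 proves (1), and its version under covariate shift, without logarithmic factors.

Corollary 1 shows that the shortest adapter reaching accuracy $\epsilon$ has expected description length of order
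$$\epsilon^{-1/s_a}+\frac{\epsilon^{-1/s_h}}{T}+\frac{(\epsilon\sqrt T)^{-1/s_e}}{T},$$
provided the source samples are large enough. Here $\epsilon^{-1/s_\bullet}$ is the metric entropy of the corresponding part. Thus the shrinking adapter assumed in the caulking theory can be learned, and it shrinks at exactly this rate.

Theorem 3 adds the size of the pre-trained model to (1). Our results allow adapters in several separated layers, an extension that Fukuchi et al. (2026a) asked for in order to cover low-rank adaptation. The results are statistical: the algorithms search over nets and are not computationally efficient.

Complete proofs are in Appendix A.

## 2 Related Work

**Scaling Laws for Transfer.** The closest result is the high-probability bound $(n/\ln n)^{-\beta^*+O(\ln^{-\gamma}m)}$ of Fukuchi et al. (2026b). It is an upper bound for a model with no shared head. It assumes that the attainable exponent varies little over the extractor class, in a metric entropy sense, and that the source domains cover the possible exponents. Mikami et al. (2021) prove a multiplicative upper bound for an additive offset model in the kernel regime. Zamolodtchikov (2026) finds multiplicative minimax rates for one regression function under covariate shift.

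**Shared Representations.** We use the random task model of Baxter (2000). The general bounds of Baxter and of Maurer et al. (2016) divide the complexity of the representation by the number of tasks only. Du et al. (2021) and Tripuraneni et al. (2020) divide it by $m$ under a task diversity condition. That condition can require exponentially many tasks when the task-specific maps are nonlinear (Xu and Tewari, 2021). Recent sharp rates concern shared subspaces (Cai et al., 2026) and shared bases for conditional densities (arXiv:2612.44279).

In a Bayesian model with a known prior and equally long tasks, Jeon et al. (2024) divide the information in the shared parameter by $Tn$. This is the shape that (1) takes when $N=n$. It does not say what larger source samples achieve, and it does not separate the head from the extractor.

**Techniques.** We use several known ideas:

- complexity-penalized estimation (Barron and Cover, 1991);
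- progressive exponential weights (Yang and Barron, 1999), applied across tasks by Alquier et al. (2017);
- one-shot random coding (Li and El Gamal, 2018);
- weighted majority (Littlestone and Warmuth, 1994);
- the view of a feature vector as a function of the task (Xu and Tewari, 2021);
- Assouad's method with the bump functions of Schmidt-Hieber (2020).

The main additional idea is to describe the extractor at two resolutions, so that the target sample pays only for the coarse one.

## 3 Pre-training for Caulking

**Notations.** We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if both directions hold. Constants never depend on sample sizes, accuracies, or the parameters $\kappa$ and $S$ below. An $\epsilon$-net of a set is a subset of it. All regression functions take values in $[0,1]$, and all maps are assumed jointly measurable.

**Problem Setup.** Let $\mathcal E$ be a class of extractors $\phi:\mathcal X\to[0,1]^r$. The rest of the network is a map $F_{h,a}:[0,1]^r\to[0,1]$, with shared parameters $h\in\mathcal H$ and task-specific parameters $a\in\mathcal A$. The choice $F_{h,a}=h\circ a$ gives the original caulking model. The two kinds of parameters may also be interleaved, as in low-rank adaptation.

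A *task* is a triple $(a,q,f)$. Here $a\in\mathcal A$, $q$ is a density with respect to a probability measure $\nu$ on $\mathcal X$, and $f$ is a regression function. Its observations are independent pairs
$$X\sim q\,d\nu,\qquad Y=f(X)+\xi .$$
The tasks $(a_j,q_j,f_j)$, $j=0,\dots,T$, are i.i.d. Task $0$ is the target and has $n$ observations. Each source task $j\ge1$ has $N$ observations $(X_{ji},Y_{ji})$, and $m=TN$. We write $\|g\|_j^2=\int g^2q_j\,d\nu$. The risk of an estimator $\hat f$ is $\mathbb E\|\hat f-f_0\|_0^2$.

**Assumption 1.**

1. Given the task and $X$, the noise is centered and sub-Gaussian with variance proxy $\sigma^2$.
2. For some $L>0$ and $\alpha\in(0,1]$, every $F_{h,a}$ satisfies $|F_{h,a}(z)-F_{h,a}(z')|\le d(z,z'):=L\|z-z'\|_\infty^\alpha$.
3. Almost surely, $q_0\le\kappa$.
4. Some $h^*\in\mathcal H$ and $\phi^*\in\mathcal E$ satisfy $\mathbb E\|f_0-F_{h^*,a_0}\circ\phi^*\|_0^2\le\rho^2$.

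The learner does not know $h^*$, $\phi^*$, $\nu$ or the law of the tasks. The case $\kappa=1$ means that there is no covariate shift.

**Complexity of the Three Parts.** We use the distances
$$\sup_h\|F_{h,a}-F_{h,a'}\|_\infty,\qquad \sup_a\|F_{h,a}-F_{h',a}\|_\infty,\qquad \sup_x d(\phi(x),\phi'(x))$$
on $\mathcal A$, $\mathcal H$ and $\mathcal E$. Let $\mathcal A_\epsilon,\mathcal H_\epsilon,\mathcal E_\epsilon$ be smallest $\epsilon$-nets, assumed finite. Let $J_a(\epsilon),J_h(\epsilon),J_e(\epsilon)$ be the logarithms of their cardinalities.

**Penalized Caulking.** We regard a *pre-trained model* as a countable family $(g_p)$ of functions built from the source data. The index $p$ is an adapter, and it has a length $\Lambda(p)$, where $\sum_p\exp(-\Lambda(p))\le1$. Put $c_0=\min\{1,1/(4\sigma^2)\}$. Fine-tuning returns $g_{\hat p}$, where
$$\hat p\in\arg\min_p\Big\{c_0\sum_{i=1}^n\big(Y_i-g_p(X_i)\big)^2+\Lambda(p)\Big\}\tag{2}$$
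and the sum is over the target sample. For a finite class with equal lengths, this is the empirical caulking of Fukuchi et al. (2026a). The penalty lets an unusual target use a longer adapter.

**Pre-training Algorithm.** Let $T\ge2$ and $n\le N$. Fix $\epsilon>0$ and $0<\eta\le\delta$. Put $T_1=\lfloor T/2\rfloor$ and $T_2=T-T_1$, and call tasks $1,\dots,T_1$ the *anchors*. A *sketch* is an element
$$w=(h,\phi,b_1,\dots,b_{T_1})\in\mathcal W:=\mathcal H_\epsilon\times\mathcal E_\delta\times\mathcal A_\epsilon^{T_1}.$$
It guesses the head and the anchors' adapters to accuracy $\epsilon$, but the extractor only to accuracy $\delta$.

1. *Refine.* For each $w$, let $\hat\phi_w$ minimize $\sum_{j\le T_1}\sum_{i\le N}(Y_{ji}-F_{h,b_j}(\phi'(X_{ji})))^2$ over the $\phi'\in\mathcal E_\eta$ within distance $2\delta$ of $\phi$. For $a\in\mathcal A_\epsilon$, set $g_{w,a}=F_{h,a}\circ\hat\phi_w$.
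2. *Weight.* For $T_1<j\le T$, define a distribution on $\mathcal W$ by
$$\pi_j(w)\propto\exp\Big(-c_0\sum_{T_1<j'<j}\ \min_{a\in\mathcal A_\epsilon}\sum_{i\le n}\big(Y_{j'i}-g_{w,a}(X_{j'i})\big)^2\Big).$$
3. *Sample.* Draw $j$ uniformly from $\{T_1+1,\dots,T\}$, and then $W_1,W_2,\dots$ i.i.d. from $\pi_j$. The adapters are the pairs $p=(k,a)\in\mathbb N\times\mathcal A_\epsilon$, with $g_p=g_{W_k,a}$ and $\Lambda(p)=\ln(2k^2)+J_a(\epsilon)$.

The output is a list of frozen head–extractor pairs. When $F_{h,a}=h\circ a$, it has the caulking form. The extractor computes $(\hat\phi_{W_k}(x))_{k\ge1}$, the adapter maps $(z_1,z_2,\dots)$ to $(k,a(z_k))$, and the head applies the $k$th stored head. If $n$ is not known in advance, one list can be prepared for each power of two up to $N$.

## 4 Error Analysis of Pre-training and Caulking

**Error Bound.** We first give a bound for general classes.

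**Theorem 1.** *Let Assumption 1 hold, with $T\ge2$ and $n\le N$. The pre-trained model above satisfies*
$$\begin{aligned}\mathbb E\min_p\Big\{\|g_p-f_0\|_0^2+\frac{\Lambda(p)}n\Big\}\le C\Big(&\rho^2+\epsilon^2+\frac{1+J_a(\epsilon)}{n}+\frac{J_h(\epsilon)}{Tn}\\&+\min\Big\{1,\frac{\kappa r}{\alpha T}\Big\}\delta^2+\frac{J_e(\delta)}{Tn}+\eta^2+\frac{J_e(\eta)}m\Big),\end{aligned}$$
*where $C$ depends only on $\sigma$. The risk of the estimator (2) obeys the same bound.*

### 4.1 The Minimax Law on Compositional Spaces

Consider a network with $H$ layers. Layer $i$ belongs to the class $\mathcal F_i$ of maps $[0,1]^{d_i}\to[0,1]^{d_{i+1}}$ in which each coordinate depends on at most $t_i$ variables and is $\beta_i$-Hölder with radius $K\ge1$. This means that its derivatives of order at most $k=\lceil\beta_i\rceil-1$ are bounded by $K$, and those of order $k$ are $(\beta_i-k)$-Hölder with constant $K$. We take $d_{H+1}=1$. As in the lower bound of Schmidt-Hieber (2020), we assume $t_i\le\min(d_1,\dots,d_i)$. Define
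$$\alpha_i=\prod_{\ell>i}\min\{1,\beta_\ell\},\qquad s_i=\frac{\alpha_i\beta_i}{t_i},\qquad\gamma_i=\frac{2s_i}{2s_i+1}.$$

Let $A\subseteq\{1,\dots,H\}$ be any nonempty set of *adapter layers*, and put $i_0=\min A$. The layers $i<i_0$ form the extractor, and the layers $i>i_0$ outside $A$ form the head. Let $s_a,s_e,s_h$ be the minima of $s_i$ over these three groups, and define $\gamma_a,\gamma_e,\gamma_h$ likewise. Terms that refer to an empty group are omitted throughout.

An *instance* consists of fixed extractor and head layers, a measure $\nu$, and any joint law of the adapter layers and a density $q\le\kappa$. The regression function of a task is the composition of its layers, and the noise is $\mathcal N(0,\sigma^2)$. Let
$$\mathfrak R=\inf_{\hat f}\ \sup_{\text{instances}}\ \mathbb E\|\hat f-f_0\|_0^2 ,$$
where $\hat f$ may use all source and target observations. For this model, constants may depend on $\sigma$ and on the architecture $(H,K,d_i,t_i,\beta_i)$.

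**Theorem 2.** *For all $T\ge1$, $1\le n\le N$ and $1\le\kappa\le T$,*
$$\mathfrak R\asymp\psi:=n^{-\gamma_a}+(Tn)^{-\gamma_h}+\frac\kappa T(\kappa n)^{-\gamma_e}+m^{-\gamma_e}.$$
*For $T\ge2$, the algorithm of Section 3 attains this rate. The first three terms are lower bounds for every $N$, including $N<n$.*

The theorem has four consequences. In the first three we take $\kappa=1$.

- **The exponent improves with scale.** If $T=n^\tau$ and $N=n^\lambda$ with $\lambda\ge1$, then $\mathfrak R\asymp n^{-b(\tau)}$, where
$$b(\tau)=\min\{\gamma_a,\ (1+\tau)\gamma_h,\ \gamma_e+\tau,\ (\lambda+\tau)\gamma_e\}.$$
This starts at $\min_i\gamma_i$, the exponent of training from scratch, and increases strictly until it reaches $\gamma_a$.
- **The improvement requires $T$ to grow with $n$.** For fixed $T$, the minimax exponent as $n\to\infty$ is $\min_i\gamma_i$, however large $N$ is. In particular, one source task gives no worst-case improvement in rate.
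- **A head needs more tasks than an extractor.** To reach the rate $n^{-\gamma_a}$, the extractor requires $T\gtrsim n^{\gamma_a-\gamma_e}$, whereas the head requires $T\gtrsim n^{\gamma_a/\gamma_h-1}$. Suppose $\gamma_a=4/5$ and there is one shared layer, with exponent $1/10$. It requires $m\gtrsim n^8$ in either position. Below the adapter, $n^{0.7}$ tasks suffice. Above it, $n^7$ are necessary.
- **Covariate shift removes this difference.** At $\kappa=T$ the extractor term is $(Tn)^{-\gamma_e}$, as for a head. By the minimum in Theorem 1, the rate stays the same for all $\kappa>T$.

We next determine the size of the adapter. For $\epsilon\in(0,1)$, put
$$J_T(\epsilon)=\epsilon^{-1/s_a}+\frac1T\,\epsilon^{-1/s_h}+\frac1T\big(\epsilon\sqrt{T/\kappa}\big)^{-1/s_e}.$$

**Corollary 1.** *There are constants $C,c>0$ such that the following hold for $T\ge2$ and $1\le\kappa\le T$.*

1. *Suppose $N\ge\epsilon^{-2}J_T(\epsilon)$ and $m^{-\gamma_e}\le\epsilon^2$. On every instance, the algorithm of Section 3 yields a model in which the target has an adapter $p$ with $\mathbb E\|g_p-f_0\|_0^2\le C\epsilon^2$ and $\mathbb E\Lambda(p)\le CJ_T(\epsilon)$.*
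2. *Let $N$ be arbitrary. If a pre-training algorithm provides, on every instance, an adapter with $\mathbb E\|g_p-f_0\|_0^2\le c\epsilon^2$ and $\mathbb E\Lambda(p)\le J$, then $J\ge cJ_T(\epsilon)$.*

Part 1 gives caulkability in its original sense when the adapter layers are consecutive. Let $\mathcal G$ consist of the adapters of length at most $CJ_T(\epsilon)/u$, so that $\ln|\mathcal G|\le CJ_T(\epsilon)/u$. By Markov's inequality, $f_0$ is $(\epsilon\sqrt{C/u},\mathcal G)$-caulkable by the learned model with probability at least $1-2u$.

## 5 Extension to Pre-trained Models of Limited Size

**Setup.** The list in Section 3 can be very large. We now require pre-training to output a word of a prefix-free binary code, of expected length at most $S$ on every instance. Fine-tuning sees only this word and the target sample. Let $\mathfrak R_S$ be the resulting minimax risk. Assume that at least one layer is shared, and put $s=\min\{s_e,s_h\}$ and $\gamma=2s/(2s+1)$.

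**Algorithm.** The stored model is one multi-task network together with a sequence of *corrections*. A correction names an input and says whether the prediction there is too high or too low. The adapter is a further sequence of corrections, chosen by (2). Appendix A.6 gives the construction.

**Error analysis.**

**Theorem 3.** *For $\kappa=1$, $T\ge1$, $1\le n\le N$ and $S\ge1$,*
$$\psi+\min\{S^{-2s},n^{-\gamma}\}\ \lesssim\ \mathfrak R_S\ \lesssim\ \big(\psi+\min\{S^{-2s},n^{-\gamma}\}\big)\ln^{1+2s}(2n).$$

Up to logarithms, a model of $\psi^{-1/(2s)}$ bits therefore attains the optimal rate. This is the cost of storing the shared layers of a single network at the desired accuracy.

## 6 Proof Sketch

Let $\tilde h,\tilde\phi,\tilde a_j$ be nearest points to $h^*,\phi^*,a_j$ in $\mathcal H_\epsilon,\mathcal E_\delta,\mathcal A_\epsilon$. The *true sketch* is $w^*=(\tilde h,\tilde\phi,\tilde a_1,\dots,\tilde a_{T_1})$. Write
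$$\ell_j(w)=\min_{a\in\mathcal A_\epsilon}\|g_{w,a}-f_j\|_j^2 .$$

Given $w^*$, the only substantial unknown at an input $x$ is the vector $\phi^*(x)$, which lies in a ball of radius $\delta$. The anchors act as i.i.d. measurements of this vector, and the target is one more such measurement. The anchors need not identify the vector, but they predict the next measurement with squared error about $\kappa r\delta^2/T$.

**Proposition 1.** *Under the conditions of Theorem 1,*
$$\mathbb E\,\ell_0(w^*)\le C\Big(\rho^2+\epsilon^2+\eta^2+\frac{J_e(\eta)}m+\min\Big\{1,\frac{\kappa r}{\alpha T}\Big\}\delta^2\Big).$$

The source data need not identify $w^*$ either. However, the cost of finding an equally useful sketch is shared among all remaining tasks.

**Proposition 2.** *Under the conditions of Theorem 1,*
$$\mathbb E\min_k\Big\{\ell_0(W_k)+\frac{\ln k}n\Big\}\le C\Big(\mathbb E\,\ell_0(w^*)+\frac{1+J_a(\epsilon)}n+\frac{\ln|\mathcal W|}{Tn}\Big).$$

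In both propositions $C$ depends only on $\sigma$. We have $\ln|\mathcal W|=J_h(\epsilon)+J_e(\delta)+T_1J_a(\epsilon)$. After division by $T$, guessing all the anchors' adapters costs no more than fitting one adapter. The two propositions therefore give the first claim of Theorem 1, and Lemma 1 below gives the second.

For the multiplicative lower bounds, we direct rare tasks to disjoint regions of the domain of a shared layer. An adapter can create about $T$ such regions for a layer above it. For a layer below all adapters, the covariate distributions create about $\kappa$.

## 7 Conclusion

In deep compositional regression, caulkable models can be learned from random source tasks without a diversity condition. The optimal downstream risk, adapter length and model size follow explicit power laws. The position of a shared layer relative to the first adapter decides how many tasks it requires.

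**Open question.** We have not determined the risk for all $N<n$, or the size law under covariate shift. Our lower bound for the head uses contracting adapters, so rigid motions alone might allow a better rate. It is also open whether gradient methods attain (1) on a natural subclass.

## References

- Aghajanyan, A., Gupta, S., and Zettlemoyer, L. (2021). Intrinsic dimensionality explains the effectiveness of language model fine-tuning. *ACL*.
- Alquier, P., Mai, T. T., and Pontil, M. (2017). Regret bounds for lifelong learning. *AISTATS*.
- Barron, A. and Cover, T. (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Baxter, J. (2000). A model of inductive bias learning. *JAIR*.
- Cai, T., Chakraborty, A., and Kpotufe, S. (2026). The geometry of multitask learning: Sharp rates for shared subspace estimation. arXiv:2610.40713.
- Du, S., Hu, W., Kakade, S., Lee, J., and Lei, Q. (2021). Few-shot learning via learning the representation, provably. *ICLR*.
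- Fukuchi, K., Hataya, R., and Matsui, K. (2026a). Provable target sample complexity improvements as pre-trained models scale. arXiv:2602.04233.
- Fukuchi, K., Hataya, R., and Matsui, K. (2026b). Provable data scaling law for meta learning via complexity minimization. arXiv:2606.02008.
- Hernandez, D., Kaplan, J., Henighan, T., and McCandlish, S. (2021). Scaling laws for transfer. arXiv:2102.01293.
- Jeon, H. J., Lee, J., Lei, Q., and Van Roy, B. (2024). An information-theoretic analysis of in-context learning. arXiv:2401.15530.
- Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*.
- Littlestone, N. and Warmuth, M. (1994). The weighted majority algorithm. *Inf. Comput.*
- Maurer, A., Pontil, M., and Romera-Paredes, B. (2016). The benefit of multitask representation learning. *JMLR*.
- Mikami, H., Fukumizu, K., et al. (2021). A scaling law for syn2real transfer: How much is your pre-training effective? arXiv:2108.11018.
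- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.*
- Tripuraneni, N., Jordan, M., and Jin, C. (2020). On the theory of transfer learning: The importance of task diversity. *NeurIPS*.
- *Understanding tabular foundation model via operator learning.* arXiv:2612.44279.
- van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.
- Xu, Z. and Tewari, A. (2021). Representation learning beyond linear prediction functions. *NeurIPS*.
- Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.*
- Zamolodtchikov, P. (2026). A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897.

## A Missing Proofs

### A.1 Auxiliary Lemmas

Since $\exp(-y)\le1-y/2$ on $[0,1]$, independent variables $U_i\in[0,1]$ satisfy
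$$\mathbb E\exp\Big(\tfrac12\sum_i\mathbb EU_i-\sum_iU_i\Big)\le1.\tag{3}$$
We also use the following consequence of Jensen's inequality. If $\mathbb E\exp(Z_p)\le1$ for all $p$ and $\sum_p\exp(-\Lambda(p))\le1$, then every random index $\hat p$ satisfies
$$\mathbb E[Z_{\hat p}-\Lambda(\hat p)]\le\ln\mathbb E\sum_p\exp(Z_p-\Lambda(p))\le0.\tag{4}$$

The first lemma is standard.

**Lemma 1.** *Let $(X_i,Y_i)$, $i\le n$, be independent, with $Y_i=f(X_i)+\xi_i$ and noise as in Assumption 1. The $X_i$ may have different laws or be deterministic. Put $\|g\|^2=\frac1n\sum_i\mathbb Eg(X_i)^2$ and*
$$D(g)=\sum_i\big\{(Y_i-g(X_i))^2-(Y_i-f(X_i))^2\big\}.$$
*For every $g$ with values in $[0,1]$,*
$$\mathbb ED(g)=n\|g-f\|^2,\qquad\mathbb E\exp(-c_0D(g))\le\exp(-c_0n\|g-f\|^2/4).\tag{5}$$
*For a fixed family $(g_p)$, the estimator (2) satisfies*
$$\mathbb E\|g_{\hat p}-f\|^2\le4\min_p\Big\{\|g_p-f\|^2+\frac{\Lambda(p)}{c_0n}\Big\}.$$

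*Proof.* With $u_i=g(X_i)-f(X_i)$, we have $D(g)=\sum_i(u_i^2-2u_i\xi_i)$, which gives the mean. Integrating out the noise bounds the exponential moment by
$$\mathbb E\exp\Big((-c_0+2c_0^2\sigma^2)\sum_i u_i^2\Big)\le\mathbb E\exp\Big(-\frac{c_0}2\sum_i u_i^2\Big).$$
Now (3) gives (5). Apply (4) with $Z_p=c_0n\|g_p-f\|^2/4-c_0D(g_p)$. By the definition of $\hat p$, for every $p$,
$$\frac{c_0n}4\,\mathbb E\|g_{\hat p}-f\|^2\le\mathbb E[c_0D(g_{\hat p})+\Lambda(\hat p)]\le c_0n\|g_p-f\|^2+\Lambda(p).\qquad\square$$

The second lemma compares the anchors with a new task at one input.

**Lemma 2.** *Fix $x\in\mathcal X$ and $\delta>0$. Put $z_0=\phi^*(x)$ and*
$$V_j(z)=q_j(x)\big(F_{h^*,a_j}(z)-F_{h^*,a_j}(z_0)\big)^2.$$
*Then*
$$\mathbb E\sup_{z:\,d(z,z_0)\le\delta}\Big\{\mathbb EV_0(z)-\frac{43}{T_1}\sum_{j=1}^{T_1}V_j(z)\Big\}\le\frac{9\kappa r\delta^2}{\alpha T_1}.$$

*Proof.* Let $\Delta_j(z)=|F_{h^*,a_j}(z)-F_{h^*,a_j}(z_0)|$, which is at most $\delta$ on the ball. Put $u_l=2^{-l}\delta$ for $l\ge1$. For $0\le y\le\delta$,
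$$y^2\le4\sum_lu_l^2\mathbf 1\{y>u_l\},\qquad\sum_lu_l^2\mathbf 1\{y>u_l/2\}\le\tfrac{16}3y^2.\tag{6}$$

The ball is a box with sides at most $2(\delta/L)^{1/\alpha}$. It therefore has a $(u_l/4)$-net $\mathcal N_l$ for $d$ with at most $\lceil2^{(l+2)/\alpha}\rceil^r\le2^{(l+3)r/\alpha}$ points. For $z'\in\mathcal N_l$, put $U_{j,l}(z')=q_j(x)\mathbf 1\{\Delta_j(z')>3u_l/4\}\in[0,\kappa]$, and define
$$Z_l=\max_{z'\in\mathcal N_l}\Big\{\mathbb EU_{0,l}(z')-\frac2{T_1}\sum_{j=1}^{T_1}U_{j,l}(z')\Big\}.$$
Applying (3) to $U_{j,l}/\kappa$, and then (4), gives $\mathbb EZ_l\le2\kappa\ln|\mathcal N_l|/T_1$.

If $d(z,z')\le u_l/4$, then
$$q_j(x)\mathbf 1\{\Delta_j(z)>u_l\}\le U_{j,l}(z')\le q_j(x)\mathbf 1\{\Delta_j(z)>u_l/2\}.$$
Together with (6), this shows that every $z$ in the ball satisfies
$$\mathbb EV_0(z)\le\frac{128}{3T_1}\sum_{j=1}^{T_1}V_j(z)+4\sum_lu_l^2Z_l .$$
Since $\sum_l4^{-l}(l+3)=13/9$, the last term has mean at most $9\kappa r\delta^2/(\alpha T_1)$. $\square$

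### A.2 Proof of Proposition 1

Write $\hat\phi=\hat\phi_{w^*}$ and $E_j=\|F_{h^*,a_j}\circ\hat\phi-F_{h^*,a_j}\circ\phi^*\|_j^2$.

Condition on the anchor tasks, which fixes $w^*$. Apply Lemma 1 to their $T_1N$ observations, treating the task index as part of the covariate and using the constant length $J_e(\eta)$. A nearest point to $\phi^*$ in $\mathcal E_\eta$ is feasible in Step 1, since $\eta+\delta\le2\delta$. After averaging over the anchors, we obtain
$$\mathbb E\frac1{T_1}\sum_{j=1}^{T_1}\|F_{\tilde h,\tilde a_j}\circ\hat\phi-f_j\|_j^2\le8\rho^2+8(2\epsilon+\eta)^2+\frac{4J_e(\eta)}{c_0T_1N}.$$
We have $\|F_{\tilde h,\tilde a_j}-F_{h^*,a_j}\|_\infty\le2\epsilon$ and $T_1\ge T/3$. Hence
$$\mathbb E\frac1{T_1}\sum_{j=1}^{T_1}E_j\lesssim\rho^2+\epsilon^2+\eta^2+\frac{J_e(\eta)}m.\tag{7}$$

For every $x$, $d(\hat\phi(x),\phi^*(x))\le3\delta$. Apply Lemma 2 with radius $3\delta$ and take $z=\hat\phi(x)$. This choice is allowed because the lemma is uniform in $z$. The target is independent of $\hat\phi$, so integration with respect to $\nu$ gives
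$$\mathbb EE_0\le43\,\mathbb E\frac1{T_1}\sum_{j=1}^{T_1}E_j+\frac{81\kappa r\delta^2}{\alpha T_1}.\tag{8}$$
Also $E_0\le9\delta^2$ always. Finally, the choice $a=\tilde a_0$ gives $\mathbb E\ell_0(w^*)\le3(4\epsilon^2+\mathbb EE_0+\rho^2)$. Combining these bounds with (7) and (8) proves the claim. $\square$

### A.3 Proof of Proposition 2

Put $\lambda=c_0n/4$. For $j>T_1$, let $D_j(w)=\min_{a\in\mathcal A_\epsilon}D(g_{w,a})$, where $D$ is computed as in Lemma 1 on the first $n$ observations of task $j$. This differs from the residual sum in Step 2 by a term independent of $w$. Hence the quantities $Z_j=\sum_w\pi_j(w)\exp(-c_0D_j(w))$ telescope:
$$\prod_{j>T_1}Z_j=\frac1{|\mathcal W|}\sum_w\exp\Big(-c_0\sum_{j>T_1}D_j(w)\Big)\ge\frac1{|\mathcal W|}\exp\Big(-c_0\sum_{j>T_1}D_j(w^*)\Big).$$

By (5), $\mathbb ED_j(w^*)\le n\,\mathbb E\ell_0(w^*)$. Now condition on task $j$ and on the earlier tasks and their data. Bounding the maximum over $a$ by a sum, (5) shows that the conditional mean of $Z_j$ is at most
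$$|\mathcal A_\epsilon|\,\zeta_j,\qquad\text{where }\ \zeta_j=\sum_w\pi_j(w)\exp(-\lambda\ell_j(w)).$$
Taking logarithms and using Jensen's inequality, we get
$$\frac1{T_2}\sum_{j>T_1}\mathbb E[-\ln\zeta_j]\le J_a(\epsilon)+\frac{\ln|\mathcal W|}{T_2}+4\lambda\,\mathbb E\ell_0(w^*).\tag{9}$$

Both $\pi_j$ and the functions $g_{w,a}$ depend only on data from tasks before $j$. We may therefore replace $\ell_j$ by $\ell_0$ in $\zeta_j$ without changing its law. Thus the left side of (9) equals $\mathbb E[-\ln\zeta]$, where $\zeta=\sum_w\pi(w)\exp(-\lambda\ell_0(w))$ and $\pi$ is the distribution selected in Step 3.

Condition on the source data, on $\pi$ and on the target task. Let $y_k=\exp(-\lambda\ell_0(W_k))$, which are i.i.d. with mean $\zeta$, and let $M=\min_k k/y_k$. For $u>0$,
$$\mathbb P(M>u)=\prod_{k\ge1}\big(1-\mathbb P(uy_1\ge k)\big)\le\exp\big(-\mathbb E\lfloor uy_1\rfloor\big)\le\exp(1-u\zeta).$$
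Therefore $\mathbb EM\le\int_0^\infty\min\{1,\exp(1-u\zeta)\}\,du=2/\zeta$, and
$$\mathbb E\min_k\{\lambda\ell_0(W_k)+\ln k\}=\mathbb E\ln M\le\ln2-\ln\zeta .$$
Remove the conditioning, apply (9), and divide by $\lambda$. Since $T_2\ge T/2$, this proves Proposition 2. Theorem 1 follows as explained in Section 6. $\square$

### A.4 Proof of Theorem 2

**Upper bound.** Take $\mathcal E=\mathcal F_{i_0-1}\circ\dots\circ\mathcal F_1$ and $r=d_{i_0}$. Let $a$ and $h$ collect the adapter and head layers. Each member of $\mathcal F_\ell$ is $\min\{1,\beta_\ell\}$-Hölder with constant $t_\ell K$. So Assumption 1 holds with $\alpha=\alpha_{i_0-1}$, a constant $L$, and $\rho=0$. For the same reason, changing layer $i$ by $u$ in supremum norm moves the corresponding element of $\mathcal A$, $\mathcal H$ or $\mathcal E$ by at most $Cu^{\alpha_i}$.

A $\beta$-Hölder ball on $[0,1]^t$ has supremum-norm entropy at most $Cu^{-t/\beta}$ at scale $u$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). The choice of active variables adds a constant. Covering each layer separately gives
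$$J_\bullet(\epsilon)\lesssim\epsilon^{-1/s_\bullet}\qquad(\bullet\in\{a,h,e\},\ 0<\epsilon\le1).\tag{10}$$

For $T\ge2$, apply Theorem 1 with
$$\epsilon^2=\max\{n^{-\gamma_a},(Tn)^{-\gamma_h}\},\qquad\delta^2=(\kappa n)^{-\gamma_e},\qquad\eta^2=m^{-\gamma_e}.$$
We have $\eta\le\delta$ because $\kappa n\le m$. Moreover $J_e(\delta)\lesssim(\kappa n)^{1-\gamma_e}$, so both terms involving $\delta$ are $O(\frac\kappa T(\kappa n)^{-\gamma_e})$. The other terms are $O(\epsilon^2+\eta^2)$. If there are no extractor layers, take $\mathcal E=\{\mathrm{id}\}$ and $\delta=\eta=\epsilon$.

By Lemma 1 and (10), least squares on the target sample alone, over a net of the whole network, has risk $O(n^{-\min_i\gamma_i})$. This is $O(\psi)$ when $T=1$.

**A family for the lower bounds.** Let $\nu$ be the uniform distribution. Fix a layer $i$ and an integer $G\ge1$, and put $t=t_i$ and $B=G^t$. Let $\chi\ge0$ be a nonzero smooth function with compact support in $(0,1)^t$. For $\theta\in\{0,1\}^B$, define
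$$u_\theta(z)=cG^{-\beta_i}\sum_{b\in\{0,\dots,G-1\}^t}\theta_b\,\chi(Gz-b).$$
For a small $c>0$ independent of $G$, this function takes values in $[0,1]$ and is $\beta_i$-Hölder with radius $K$. Choose the layers as follows, setting all unused output coordinates to zero.

- Each layer before $i$ copies its first $t$ inputs.
- Layer $i$ outputs $u_\theta(z_1,\dots,z_t)$.
- Each layer $\ell>i$ outputs $z_1^{\min\{1,\beta_\ell\}}$.

These layers belong to their classes, and their composition is $u_\theta^{\alpha_i}=\sum_b\theta_b\chi_b$. The functions $\chi_b$ are supported in disjoint cubes of side $1/G$, and
$$v:=\int\chi_b^2=c_1B^{-2s_i-1}$$
for a constant $c_1>0$.

Given an estimator, let $\hat\theta_b$ record whether $0$ or $\chi_b$ is closer to it in $L^2$ on cube $b$. If $\hat\theta_b\ne\theta_b$, its squared error on that cube is at least $v/4$. Give $\theta$ the uniform prior. If flipping $\theta_b$ always changes the law of the data by Kullback–Leibler divergence at most $1/2$, Pinsker's inequality gives $\mathbb P(\hat\theta_b\ne\theta_b)\ge1/4$.

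**(a) The adapter term.** Let $i\in A$. Each task draws its own uniform $\theta$ and has density $q=1$. The source data are then independent of the target. Flipping one target bit has divergence $nv/(2\sigma^2)$. Take the least $G$ with $nv\le\sigma^2$. Then
$$\mathfrak R\ge Bv/16\gtrsim n^{-\gamma_i}.$$

**(b) The total sample term.** Let layer $i$ be shared, and let all tasks have the function $u_\theta^{\alpha_i}$ and density $q=1$. The same argument with $m+n$ observations gives $\mathfrak R\gtrsim(m+n)^{-\gamma_i}$. This is of order $m^{-\gamma_i}$ when $n\le N$.

**(c) The multiplicative terms.** Let layer $i$ be shared. Put $R=\lfloor T^{1/t}\rfloor$ if $i>i_0$, and $R=\lfloor\kappa^{1/t}\rfloor$ if $i<i_0$. Divide $[0,1]^t$ into $M=R^t\le T$ congruent cubes, called *regions*, and let $G$ be a multiple of $R$.

A task has type $l\in\{1,\dots,M\}$ with probability $1/(2T)$ each, and is *null* otherwise. The types modify the construction above as follows.

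- A null task has $q=1$, and its layer $i_0$ is the zero map. Its regression function is zero for every $\theta$, since $u_\theta(0)=0$ and the later layers map zero to zero.
- If $i>i_0$, a task of type $l$ has $q=1$, and its layer $i_0$ rescales and translates the first $t$ coordinates onto region $l$.
- If $i<i_0$, a task of type $l$ keeps all layers. Its density equals $M\le\kappa$ when $(x_1,\dots,x_t)$ lies in region $l$, and is zero elsewhere.

In both cases, after an affine change of variables, a task of type $l$ is regression of $u_\theta^{\alpha_i}$ under the uniform distribution on region $l$.

Reveal all types to the learner. The event that the target has type $l$ and no source task does has probability
$$\frac1{2T}\Big(1-\frac1{2T}\Big)^T\ge\frac1{4T}.$$
On this event, the law of the source data does not depend on the $B/M$ bits of region $l$. Flipping one of them has divergence $nMv/(2\sigma^2)$, and an error in it costs at least $Mv/4$. Take the least positive multiple $G$ of $R$ with $nMv\le\sigma^2$. Summing over the $M$ disjoint events gives
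$$\mathfrak R\ge M\cdot\frac1{4T}\cdot\frac BM\cdot\frac{Mv}{16}=\frac{M}{64T}\,c_1B^{-2s_i}.$$

If $G>R$, then $G-R\ge G/2$ violates the constraint. Hence $B\lesssim(nM)^{1/(2s_i+1)}$, and
$$\mathfrak R\gtrsim\frac MT(nM)^{-\gamma_i}.\tag{11}$$
If $G=R$, the constraint reads $c_1nM^{-2s_i}\le\sigma^2$. Then $(nM)^{-\gamma_i}\lesssim1/n\le n^{-\gamma_a}$, and (11) follows from (a).

Finally, $M\asymp T$ for a head layer and $M\asymp\kappa$ for an extractor layer. Thus (11) gives the two middle terms of $\psi$. Neither (a) nor (c) restricts $N$. $\square$

### A.5 Proof of Corollary 1

Let $n_a,n_h,n_e$ be the positive real values of $n$ at which the first three terms of $\psi$ equal $\epsilon^2$. Direct calculation shows that $n_a\epsilon^2,n_h\epsilon^2,n_e\epsilon^2$ are the three summands of $J_T(\epsilon)$. Take $n=\lceil\epsilon^{-2}J_T(\epsilon)\rceil$, so that
$$\max\{n_a,n_h,n_e\}\le n\le6\max\{n_a,n_h,n_e\}.$$
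Each of the three terms is then at most $\epsilon^2$, and one is at least $\epsilon^2/6$.

For part 1, we have $n\le N$ and $\psi\le4\epsilon^2$. Use the parameters of Appendix A.4, and let $p$ attain the minimum in Theorem 1. Then $\mathbb E\|g_p-f_0\|_0^2+\mathbb E\Lambda(p)/n\lesssim\epsilon^2$, which gives both bounds.

For part 2, fine-tune the given model by (2) on $n$ fresh target observations. By Lemma 1, the risk is at most $4c\epsilon^2+4J/(c_0n)$ on every instance. By Theorem 2, its supremum is at least $c'\epsilon^2$ for a constant $c'>0$. Taking $c\le c'/8$ gives $J\gtrsim n\epsilon^2\ge J_T(\epsilon)$. $\square$

### A.6 Proof of Theorem 3

**Lower bound.** Theorem 2 gives $\mathfrak R_S\gtrsim\psi$. For the other term, use construction (b) in a shared layer with $s_i=s$. Let $U$ be the stored word and $\mathcal D$ the target sample. The entropy of $U$ is at most $S\ln2$. Given $\theta$, the sample $\mathcal D$ is independent of $U$, and its divergence from a sample with zero regression function is at most $nBv/(2\sigma^2)$. Hence
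$$I(\theta;U,\mathcal D)\le S\ln2+\frac{c_1nB^{-2s}}{2\sigma^2}.$$

Choose $B\asymp S+n^{1/(2s+1)}$ so large that the right side is at most $B\ln2/2$. Apply Fano's inequality to each bit and use concavity. The average bit error probability then has binary entropy at least half a bit, so it exceeds $1/10$. Therefore
$$\mathfrak R_S\ge Bv/40\gtrsim\min\{S^{-2s},n^{-\gamma}\}.$$

**Upper bound.** We prove the following claim.

> If $\psi\le\epsilon^2<n^{-\gamma}$, there is a model of expected size at most $C_1\epsilon^{-1/s}\ln(2n)$ whose risk after fine-tuning is $O(\epsilon^2\ln(2n))$.

To deduce the theorem, put $\epsilon^2=\psi+(C_1\ln(2n)/S)^{2s}$. Use the claim if $\epsilon^2<n^{-\gamma}$. Otherwise train from scratch, with risk $O(n^{-\gamma_a}+n^{-\gamma})$. In both cases the risk is $O((\psi+\min\{\epsilon^2,n^{-\gamma}\})\ln(2n))$, as required.

*Step 1: discard surplus tasks.* The hypothesis of the claim forces $T\ge2$ and $\epsilon^{-2/\gamma}>n$. Replace $T$ by $\min\{T,\lceil\epsilon^{-2/\gamma}/n\rceil\}\ge2$. If this lowers $T$, then $(Tn)^{-\gamma}\le\epsilon^2$. So every term of $\psi$ remains at most $\epsilon^2$, and now
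$$T\le Tn\epsilon^2\le2\epsilon^{-1/s}.\tag{12}$$
Take $\delta^2=n^{-\gamma_e}$, or $\delta=\epsilon$ if there is no extractor, and define $\mathcal W$ and $w^*$ as before. By (10),
$$\delta^2\le T\epsilon^2,\quad J_a(\epsilon)\lesssim n\epsilon^2,\quad\ln|\mathcal W|\lesssim Tn\epsilon^2,\quad J_h(\epsilon)+J_e(\epsilon)\lesssim TN\epsilon^2.\tag{13}$$

All networks in the model are uniformly Hölder. We can therefore choose a grid $\mathcal X_0$ with $\ln|\mathcal X_0|\lesssim\ln(2n)$ such that rounding $x$ to $[x]\in\mathcal X_0$ changes each network by at most $n^{-1/2}\le\epsilon$.

*Step 2: store one multi-task network.* Fit the anchors jointly by least squares over $\mathcal H_\epsilon\times\mathcal E_\epsilon\times\mathcal A_\epsilon^{T_1}$. By Lemma 1 and (13), the fitted functions satisfy
$$\mathbb E\frac1{T_1}\sum_{j=1}^{T_1}\|\hat f_j-f_j\|_{L^2(\nu)}^2\lesssim\epsilon^2.$$
By (10), (12) and (13), storing this fit takes $O(\epsilon^{-1/s})$ bits.

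For $w=(h,\phi,b_1,\dots,b_{T_1})$ and $x\in\mathcal X_0$, redefine $\hat\phi_w(x)$ as the lexicographically first minimizer of
$$\sum_{j=1}^{T_1}\big(F_{h,b_j}(z)-\hat f_j(x)\big)^2\quad\text{over }z\text{ with }d(z,\phi(x))\le\delta.$$
Set $g_{w,a}(x)=F_{h,a}(\hat\phi_w([x]))$. All these functions are determined by the stored fit.

For $w=w^*$, the point $z=\phi^*(x)$ is feasible. The triangle inequality then gives, for $x\in\mathcal X_0$,
$$\frac1{T_1}\sum_{j=1}^{T_1}\big(F_{h^*,a_j}(\hat\phi_{w^*}(x))-f_j(x)\big)^2\lesssim\epsilon^2+\frac1{T_1}\sum_{j=1}^{T_1}\big(\hat f_j(x)-f_j(x)\big)^2.$$
Apply Lemma 2 with radius $2\delta$ at each grid point, and average over $[X]$ with $X\sim\nu$. For $j>T_1$, the function $g_j^*=g_{w^*,\tilde a_j}$ thus satisfies
$$\mathbb E\|g_j^*-f_j\|_{L^2(\nu)}^2\lesssim\epsilon^2+\delta^2/T\lesssim\epsilon^2.\tag{14}$$

*Step 3: estimate the remaining tasks.* For $j>T_1$, let $\|\cdot\|_{(j)}$ be the empirical $L^2$ norm on the $N$ inputs of task $j$. Fit the anchors together with task $j$ as in Step 2, breaking ties uniformly at random. Let $\bar f_j$ be the function fitted to task $j$. It is not stored.

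Lemma 1, applied conditionally on the tasks and inputs, bounds the average empirical error of these $T_1+1$ tasks. They are exchangeable, so $\mathbb E\|\bar f_j-f_j\|_{(j)}^2\lesssim\epsilon^2$. The inputs of task $j$ are independent of $(g_j^*,f_j)$. Hence (14) shows that
$$u_j:=\|\bar f_j-g_j^*\|_{(j)}\quad\text{satisfies}\quad\mathbb Eu_j^2\lesssim\epsilon^2.\tag{15}$$

*Step 4: generate corrections.* Maintain weights on $\mathcal W\times\mathcal A_\epsilon$, initially uniform with total mass one. Let $\mu(x)$ be the smallest weighted median of the values $g_{w,a}(x)$. A *correction* $(x,y)\in\mathcal X_0\times\{-1,1\}$ halves the weight of every pair with $y(g_{w,a}(x)-\mu(x))\le0$. These pairs carry at least half of the mass, so the total mass is multiplied by at most $3/4$.

Process the tasks $j=T_1+1,\dots,T$ in order. At the start of task $j$, spread the mass of each $w$ uniformly over $\mathcal A_\epsilon$, and call the resulting weights $\omega_j$. Then, for $l=1,2,\dots$, do the following.

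- If $\|\mu-\bar f_j\|_{(j)}^2\le4l/n$, finish this task.
- Otherwise, draw one of its inputs $X$ with probability proportional to $(\mu(X)-\bar f_j(X))^2$. Apply the correction $([X],\operatorname{sign}(\bar f_j(X)-\mu(X)))$.

This stops after some number $P_j\le n/4$ of corrections. Call a correction *bad* if it halves the weight of $(w^*,\tilde a_j)$, and let $B_j$ count the bad corrections. At a bad correction, $|\bar f_j(X)-g_j^*(X)|\ge|\bar f_j(X)-\mu(X)|$. Given all tasks, all data and the earlier draws, correction $l$ is therefore bad with probability at most
$$\frac{u_j^2}{\|\mu-\bar f_j\|_{(j)}^2}\le\frac{nu_j^2}{4l}.$$
This is at most $1/4$ once $l\ge nu_j^2$. Consequently $\mathbb EB_j\le n\mathbb Eu_j^2+\mathbb EP_j/4$.

Comparing the final mass of $w^*$ with the final total mass gives
$$|\mathcal W|^{-1}|\mathcal A_\epsilon|^{-T_2}\,2^{-\sum_jB_j}\le(3/4)^{\sum_jP_j}.$$
Take logarithms and expectations. Since $\ln(4/3)>\frac14\ln2$, (13) and (15) yield
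$$\sum_{j>T_1}\mathbb EP_j\lesssim\ln|\mathcal W|+T_2J_a(\epsilon)+n\sum_{j>T_1}\mathbb Eu_j^2\lesssim Tn\epsilon^2.\tag{16}$$

*Step 5: store and fine-tune.* Draw $j$ uniformly from $\{T_1+1,\dots,T\}$. Store the fit from Step 2 and the corrections of the tasks before $j$, with task separators and an end marker. This word determines $\omega_j$. By (12) and (16), its expected length is $O(\epsilon^{-1/s}\ln(2n))$.

An adapter is a finite sequence $p$ of corrections. Let $\mu_{j,p}$ be the median obtained by applying $p$ to $\omega_j$. Put $\Lambda(p)=(|p|+1)\ln(4|\mathcal X_0|)$, so that $\sum_p\exp(-\Lambda(p))\le1$.

For each fixed $j$, the sequence $p_j$ generated for task $j$ in Step 4 satisfies
$$\|\mu_{j,p_j}-f_j\|_{(j)}^2\le\frac{8(P_j+1)}n+2\|\bar f_j-f_j\|_{(j)}^2.$$
The inputs of task $j$ are independent of $f_j$ and of the family $(\mu_{j,p})_p$. So (3) and (4) give
$$\mathbb E\|\mu_{j,p_j}-f_j\|_{L^2(\nu)}^2\le2\,\mathbb E\|\mu_{j,p_j}-f_j\|_{(j)}^2+\frac{2\,\mathbb E\Lambda(p_j)}N.$$

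Each of $f_j$ and $f_0$ is independent of that family, and the two have the same law. Averaging over $j$, and using (16) and $N\ge n$, we conclude that
$$\mathbb E\min_p\Big\{\|\mu_{j,p}-f_0\|_{L^2(\nu)}^2+\frac{\Lambda(p)}n\Big\}\lesssim\epsilon^2\ln(2n).$$
By Lemma 1, the estimator (2) has risk of the same order. This proves the claim and the theorem. $\square$
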